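# A Selected-Projection Approach to Nonparametric Significance and Conditional Independence Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper constructs a significance test whose weighting function is projected off a linear space selected from the data. There are about $e^H$ candidate spaces of dimension $k$. One of them approximates the null regression and the conditional distribution of the tested covariates, with errors $\alpha_n\le\beta_n\to0$. For bounded regression errors, we obtain a uniform linear expansion, a Gaussian limit and power against $n^{-1/2}$ alternatives when $\sqrt n\,\alpha_n\beta_n\to0$ and $H(k+H)=o(n)$. Neither condition can be weakened. The best earlier bounds, which concern one scalar coefficient, require $(k+H)^2=o(n)$. The law of the conditioning covariates is unrestricted. A version for errors with $2+\delta$ moments covers the setting of Song and Yuan (2026) under much less smoothness. We also justify a multiplier bootstrap and treat conditional independence.

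## 1 Introduction

Whether a group of covariates can be dropped from a regression is among the first questions in applied work, and an answer free of functional form requires a nonparametric test. Two families of tests are classical. Those built on local smoothing, such as Fan and Li (1996) and Lavergne and Vuong (2000), detect local alternatives at a nonparametric rate. Those built on the integrated conditional moments of Bierens (1982), such as Delgado and González Manteiga (2001), reach the rate $n^{-1/2}$, provided that the effect of estimating the null regression is controlled.

Song and Yuan (2026) control this effect by projecting the weighting function. Their Theorem 3.1 gives a uniform linear expansion of the test process and its Gaussian limit. It assumes smooth densities and a bounded density ratio. Its bandwidths exist only if the regression has smoothness greater than $q+p$, the total number of covariates. Among later tests, Escanciano (2026) works with nuisance estimators that converge faster than $n^{-1/4}$. Lee and Zhang (2026) use a prespecified sieve of dimension $o(\sqrt n)$ with approximation error $o(n^{-1/2})$.

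The weakest conditions we know come from the related problem of estimating one coefficient in a partially linear model. Let $\alpha_n$ and $\beta_n$ be the errors with which a space of dimension $k$ approximates the two nuisance regressions. If the space is fixed in advance, it essentially suffices that $\sqrt n\,\alpha_n\beta_n\to0$ and $k=o(n)$; see Donald and Newey (1994) and Cattaneo, Jansson and Newey (2018). If it must be found among $e^H$ candidates, existing theory charges for estimating all its coefficients, as in Belloni, Chernozhukov and Hansen (2014). The sharpest such bound is that of Gu (2026), building on Gu, Yin, Cai and Fan (2026). It is $n^{-1/2}+\alpha_n\beta_n+s_n^2$, where $s_n$ is the stochastic error of the learner, and here $s_n^2$ has order $(k+H)/n$. Gu (2026) and Hu and Simchi-Levi (2026) show that such bounds are optimal when only the approximation and stochastic errors are known. In this theory, selection lowers the admissible dimension from $o(n)$ to $o(\sqrt n)$.

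The main contribution of this paper is to replace the charge $(k+H)/n$ by
$$\frac{\sqrt{H(k+H)}}{n}$$
and to prove that no smaller order is possible. The result holds for the whole test process, under heteroskedasticity of unknown form, without sample splitting, and without conditions on densities, leverages or Gram matrices. With polynomially many candidates, the dimension may be within a logarithmic factor of $n$. For example, suppose that the two nuisance functions depend on $d$ unknown linear indices and have smoothness $\tau$. The bounds above that allow for selection need $\tau>d/2$. Ours needs $\tau>d/4$, which is the threshold for known indices.

Several ingredients have antecedents. The order $\sqrt{kH}+H$ appears in Laurent and Massart (2000), for a quadratic functional in Gaussian white noise of known level. Our selection rule compares auxiliary statistics indexed by pairs, as in Goldenshluger and Lepski (2011). It is close in spirit to the perturbation criterion of Cui and Tchetgen Tchetgen (2024). A preliminary greedy step (see Barron et al., 2008) balances the weights against every candidate, the role played by convex programs in Hirshberg and Wager (2021).

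Section 2 describes the test, and Section 3 states its properties and the lower bound. Sections 4 and 5 treat the bootstrap and conditional independence. Section 6 gives examples and Section 7 concludes. All proofs are in the appendices.

## 2 Testing procedure

Let $Y$ be scalar and $W=(X,Z)\in\mathbb R^q\times\mathbb R^p$. Put
$$m(X)=\mathbb E[Y|X],\qquad \Psi(W)=\mathbb E[Y|W]-m(X),\qquad e=Y-\mathbb E[Y|W],$$
and $\epsilon=Y-m(X)=\Psi(W)+e$. The null hypothesis is
$$H_0:\ \Psi(W)=0\quad\text{a.s.}$$
A *box* is a product of intervals $A=A_X\times A_Z\subset\mathbb R^{q+p}$. Write
$$g_A(X)=\mathbb P(W\in A|X),\qquad \xi_A(W)=1_A(W)-g_A(X).$$
For the orthant with corner $w=(x,z)$ we write $1_w$ and $\xi_w$, so that
$$\xi_w(W)=1(X\le x)\,[1(Z\le z)-F_{Z|X}(z|X)].$$
Since $\mathbb E[\epsilon\xi_w]=\mathbb E[\Psi1_w]$, the null holds if and only if these moments vanish for all $w$.

We estimate the moments on a grid. For an integer $\ell=\ell_n$, let $\mathcal A$ consist of the $N=(2\ell^2)^{q+p}$ boxes $\prod_j(-\ell,w_j]$ with $w_j\in\ell^{-1}\mathbb Z\cap(-\ell,\ell]$.

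The user supplies a *library* of linear spaces of functions of $x$. It consists of a base space $S_0$ of dimension at most $k_0$, which is always included, and a nonempty family $\mathcal S$ of at most $M$ candidates, each of dimension at most $k$. The spaces may depend on $X_1,\dots,X_n$, while $k_0$, $k$ and $M$ depend only on $n$. Set
$$H=1+\log(NM),\qquad B=\sqrt{\log(4n)}.$$

Fix $A\in\mathcal A$ and let $D=(1_A(W_i))_{i\le n}$. For a function space $F$, define
$$F_A=\{(1_{A_X}(X_i)f(X_i))_{i\le n}:f\in F\},\qquad \mathcal C(F)=F_A^\perp\cap[-B,B]^n.$$
Let $v(F)$ be the Euclidean projection of $D$ onto $\mathcal C(F)$, and put
$$\Phi(F)=\sum_{i=1}^n(D_i-v_i(F))^2,\qquad T(F)=\sum_{i=1}^nY_iv_i(F).$$
The vector $v(F)$ equals the least squares residual of $D$ on $F_A$ whenever that residual is bounded by $B$. The statistic is computed in two steps, with ties broken by a fixed ordering.

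**Step 1 (balancing).** Start from $G_0=S_0$. Given $G_j$, let $G_{j+1}$ maximize $\Phi$ among the spaces $G_j+S+S'$ with $S,S'\in\mathcal S$. Let $J$ be the first $j\ge1$ for which
$$\Phi(G_{j+1})-\Phi(G_j)\le80(k+H),\tag{2.1}$$
and set $G=G_J$. This step does not use $Y$. It terminates because $0\le\Phi\le n$.

**Step 2 (selection).** Choose the candidate whose statistic is least affected by adding another one:
$$\hat S\in\arg\min_{S\in\mathcal S}\ \max_{S'\in\mathcal S}|T(G+S+S')-T(G+S)|,\qquad \hat R_n(A)=\frac{T(G+\hat S)}n.\tag{2.2}$$

For $w\in\mathbb R^{q+p}$, let $A_w\in\mathcal A$ minimize $\sum_i|1_A(W_i)-1_w(W_i)|$, and put $\hat R_n(w)=\hat R_n(A_w)$. The test statistics are
$$KS_n=\sup_w|\hat R_n(w)|,\qquad CvM_n=\frac1n\sum_{i=1}^n\hat R_n(W_i)^2.$$

**Remark 2.1.** Adding $k$ superfluous regressors lowers a residual sum of squares by an amount of order $k$, which depends on the unknown conditional variances. Under $H_0$, adding them to a correct model changes $T$ by a *centered* variable. By (2.1), its standard deviation is $O(\sqrt{k+H})$ when the errors are bounded. This is why (2.2) compares statistics instead of fits.

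**Remark 2.2.** Each round of Step 1, and Step 2, solves at most $M^2$ quadratic programs per box. The cost is polynomial in $n$ when $N$ and $M$ are. The constant 80 has not been optimized.

## 3 Theoretical results

**Assumption 3.1.** The observations $(Y_i,W_i)$ are i.i.d., $\|\Psi\|_2<\infty$, and $\sigma:=\|e\|_r<\infty$ for some $r\in(2,\infty]$.

**Assumption 3.2.** For each $A\in\mathcal A$ there are $S_*\in\mathcal S$ and $f,f'\in S_0+S_*$ with
$$\frac1n\sum_{i:X_i\in A_X}(m-f)^2(X_i)\le\alpha_n^2,\qquad\frac1n\sum_{i:X_i\in A_X}(g_A-f')^2(X_i)\le\beta_n^2.$$
The numbers $\alpha_n$ and $\beta_n$ may depend on $X_1,\dots,X_n$.

Write $\kappa=1-2/r$ and $\theta_n^2=\beta_n^2+(k_0+k+H)/n$.

**Assumption 3.3.** We have $\ell_n\to\infty$ and, in probability,

- (a) $\sqrt n\,\alpha_n\beta_n\to0$;
- (b) $H\{(k+H)/n\}^{\kappa}(\log n)^{2/r}\to0$;
- (c) $\alpha_n^2H+\theta_n^{2\kappa}(\log n)^{2/r}\log N\to0$.

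Assumption 3.2 only names the approximation errors, which the procedure does not use. Different candidates may serve for $m$ and $g_A$: replacing $\mathcal S$ by its pairwise sums at most doubles $k$ and $H$.

For bounded errors, condition (b) reads $H(k+H)=o(n)$. If also $\alpha_n\le\beta_n\to0$ and $k_0=o(n)$, then (c) follows from (a) and (b) for a grid that grows slowly enough. Indeed, $\alpha_n^2H\le(\sqrt n\,\alpha_n\beta_n)(H/\sqrt n)$.

Our first result is a finite-sample bound that holds under every hypothesis.

**Theorem 3.1.** *Let Assumptions 3.1–3.2 hold, with $\mathcal A$ any nonrandom family of $N$ boxes. For each $\delta\in(0,1)$ there is a constant $C$, depending only on $\delta$, such that with probability at least $1-\delta$,*
$$\begin{aligned}\sqrt n\max_{A\in\mathcal A}\Big|\hat R_n(A)-\frac1n\sum_{i=1}^n\epsilon_i\xi_A(W_i)\Big|\le C\Big[&\sqrt n\,\alpha_n\beta_n+\sqrt H\,\alpha_n+\sqrt n\,\|\Psi\|_2\,\theta_n\\&+\sigma B^{2/r}\Big\{\sqrt H\Big(\frac{k+H}n\Big)^{\kappa/2}+\sqrt{\log(2N)}\,\theta_n^\kappa\Big\}\Big].\end{aligned}$$

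In the limit theorems, $m$ and the law of $(e,W)$ are fixed, and $\Longrightarrow$ denotes weak convergence in the space of bounded functions. The next theorem is the counterpart of Theorem 3.1 of Song and Yuan (2026).

**Theorem 3.2.** *Let Assumptions 3.1–3.3 hold. Under $H_0$,*
$$\sup_w\Big|\hat R_n(w)-\frac1n\sum_{i=1}^n\epsilon_i\xi_w(W_i)\Big|=o_p(n^{-1/2}),\tag{3.1}$$
*and $\sqrt n\hat R_n\Longrightarrow R_\infty$, a centered Gaussian process with covariance $\mathbb E[e^2\xi_w\xi_{w'}]$.*

The summand in (3.1) differs from theirs, which involves densities that need not exist here. It is the summand of Delgado and González Manteiga (2001) without the factor $f_X$.

**Corollary 3.1.** *Under the conditions of Theorem 3.2, $\sqrt n\,KS_n\to_d\sup_w|R_\infty(w)|$ and $n\,CvM_n\to_d\int R_\infty^2\,dF_W$.*

To study power, consider the local alternatives
$$H_{1n}:\ Y=m(X)+n^{-1/2}\Psi_0(W)+e,\qquad\mathbb E[\Psi_0|X]=0,\quad0<\|\Psi_0\|_2<\infty.$$

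**Theorem 3.3.** *Let Assumptions 3.1–3.3 hold. Under $H_{1n}$, $\sqrt n\hat R_n\Longrightarrow R_\infty+\mu$, where $\mu(w)=\mathbb E[\Psi_01_w]$. Under a fixed alternative, $\sup_w|\hat R_n(w)-\mathbb E[\Psi1_w]|=o_p(1)$. Neither $\mu$ nor $w\mapsto\mathbb E[\Psi1_w]$ vanishes identically.*

We now show that no procedure improves on (a) or (b) for bounded errors. Take $p=q=1$; further coordinates may be held constant. Under $Q_\rho$, let $X$ be uniform on $(0,1]$ and independent of $(Y,Z)\in\{-1,1\}^2$, with $\mathbb P(Y=y,Z=z)=(1+\rho yz)/4$. Then $m=0$ and $\Psi=\rho Z$.

Given a library and nonrandom $\alpha_n,\beta_n$, let $\mathcal P_n$ be the set of null laws with $|Y|\le1$ for which the inequalities of Assumption 3.2 hold almost surely, for every box.

**Theorem 3.4.** *Let $k\ge1$, $M\ge2$ and $\alpha_n,\beta_n\le1/2$. There is a library of $M$ candidates of dimension $k$, with $S_0$ the constants, that has the following property. If $0<\rho\le1/4$ and*
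$$\rho\le\max\Big\{\alpha_n\beta_n,\ \frac{\sqrt{(k+\log M)\log M}}{6n}\Big\},$$
*then $Q_\rho^n$ is within total variation distance $M^{-1/4}$ of a mixture of laws $P^n$ with $P\in\mathcal P_n$. Hence the power of any test against $Q_\rho$ exceeds its size over $\mathcal P_n$ by at most $M^{-1/4}$.*

**Corollary 3.2.** *Let $k_0=1$, $k\ge1$, $M\to\infty$ and $\alpha_n\le\beta_n\to0$. The following are equivalent.*

1. *For every sequence of libraries of these sizes and every box $A$, some statistic equals $n^{-1}\sum_i\epsilon_i\xi_A(W_i)+o_p(n^{-1/2})$ uniformly over $\mathcal P_n$.*
2. *$\sqrt n\,\alpha_n\beta_n\to0$ and $(k+\log M)\log M=o(n)$.*

The two bounds also match beyond the parametric range. Let $r=\infty$, $N=1$, $\alpha_n\le\beta_n$ and $\theta_n\to0$. By Theorem 3.1, $\hat R_n(A)$ estimates $\mathbb E[\Psi1_A]$ with error
$$O_p\Big(n^{-1/2}+\alpha_n\beta_n+\frac{\sqrt{H(k+H)}}n\Big)+o_p(\|\Psi\|_2).$$
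Theorem 3.4 shows that the second and third terms are unavoidable.

## 4 Multiplier bootstrap

The limit $R_\infty$ depends on the unknown law, so critical values are simulated. For each $A$, regress $(1_{A_X}(X_i)Y_i)_{i\le n}$ by least squares on $(S_0+S)_A$ for every $S\in\mathcal S$. Let $\hat\epsilon_A$ be the shortest of the residual vectors. Let $\bar v_A$ be $v(G+\hat S)$ with its entries truncated to $[-1,1]$.

Take bounded i.i.d. multipliers $V_i$, independent of the data, with $\mathbb EV_i=0$ and $\mathbb EV_i^2=1$. Define
$$\hat R_n^*(A)=\frac1n\sum_{i=1}^nV_i\,\hat\epsilon_{A,i}\,\bar v_{A,i},\qquad\hat R_n^*(w)=\hat R_n^*(A_w).$$
No selection or projection is repeated across bootstrap draws.

**Theorem 4.1.** *Let Assumptions 3.1–3.3 hold. Under $H_0$ or $H_{1n}$, $\sqrt n\hat R_n^*\Longrightarrow R_\infty$ conditionally on the data, in probability. The bootstrap versions of both statistics then converge to the limits in Corollary 3.1. Under a fixed alternative, $\sup_w|\hat R_n^*(w)|=o_p(1)$.*

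Each bootstrap test therefore has its nominal asymptotic level whenever its limit law is continuous. By Theorem 3.3, the $KS_n$ test is consistent against every fixed alternative that satisfies the assumptions.

## 5 Testing conditional independence

Consider $H_0^{CI}:Y\perp Z\mid X$. For each grid interval $I=(-\ell,y]$ and each $A\in\mathcal A$, apply Sections 2 and 4 to the response $1_I(Y)$. Now $N$ counts the pairs $(I,A)$. Round a general $y$ to a grid interval by the rule used for $w$. Denote the resulting processes by $\hat I_n(y,w)$ and $\hat I_n^*(y,w)$, and let $\epsilon(y)=1(Y\le y)-F_{Y|X}(y|X)$.

**Theorem 5.1.** *Let the data be i.i.d. Suppose that Assumption 3.2 holds for each pair $(I,A)$ with $\mathbb P(Y\in I|X)$ in place of $m$, and that Assumption 3.3 holds with $r=\infty$. Under $H_0^{CI}$,*
$$\sup_{y,w}\Big|\hat I_n(y,w)-\frac1n\sum_{i=1}^n\epsilon_i(y)\xi_w(W_i)\Big|=o_p(n^{-1/2}).$$
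*Moreover, $\sqrt n\hat I_n$ and, conditionally, $\sqrt n\hat I_n^*$ have the same Gaussian limit. Under a fixed alternative, $\hat I_n$ converges uniformly in probability to the nonzero function $\mathbb E[\epsilon(y)\xi_w]$, and $\hat I_n^*$ converges to zero.*

The null laws used for Theorem 3.4 satisfy $H_0^{CI}$, so (a) and (b) are sharp here too. Since $Y$ and $Z$ play symmetric roles, the user may take the better approximated one as the response.

## 6 Examples

Take $\ell=\lceil\log n\rceil$. The law of $X$ is arbitrary throughout. A function is *$\tau$-smooth* if it has finite Hölder norm of order $\tau>0$. Piecewise polynomials have a fixed degree, at least as large as the smoothness indices involved.

**Example 6.1 (the setting of Song and Yuan).** Their assumptions give $\|\epsilon\|_r<\infty$ for some $r>2$. They bound the local Taylor remainder of $m$ at $x$ by $L(x)|x'-x|^\tau$, with $\mathbb EL(X)^2<\infty$. They also make $f_{Z|X}(z|\cdot)$ smooth of some order $\lambda$, which we read as holding uniformly in $z$. We use nothing else.

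Take $\mathcal S=\{\{0\}\}$, and let $S_0$ be the piecewise polynomials on cubes of side $h=n^{-1/q}\exp(\sqrt{\log n})$ covering $[-\ell,\ell]^q$. In each cube, expand $m$ at the sample point with the smallest $L(X_i)$. This gives $\alpha_n=O_p(h^\tau)$. Integrating the expansion of $f_{Z|X}$ over $A_Z$ gives $\beta_n=O(\ell^ph^\lambda)$. Also $k_0/n$ tends to zero faster than every power of $1/\log n$.

Assumption 3.3 therefore holds when $\tau+\lambda>q/2$, the threshold familiar from Donald and Newey (1994). The bandwidth conditions of Song and Yuan imply $na^{2q}b^{2p}\to\infty$ and $na^{2\tau}+nb^{2\tau}\to0$ for their bandwidths $a,b$, which forces $\tau>q+p$.

**Example 6.2 (unknown indices).** Suppose that
$$m=f\circ\varphi,\qquad F_{Z|X}(z|\cdot)=f_z\circ\varphi'.$$
Here $f$ is $\tau$-smooth on $\mathbb R^d$, and the $f_z$ are $\lambda$-smooth uniformly in $z$. The unknown maps $\varphi,\varphi':\mathbb R^q\to\mathbb R^d$ lie in a known class. Assume that on $[-\ell,\ell]^q$ this class is bounded by $C\ell^C$ and has sup-norm $\eta$-nets of log-cardinality at most $C\ell^C\eta^{-\gamma}\log(2/\eta)$, for $\eta\le1$.

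For each pair $(\tilde\varphi,\tilde\varphi')$ from the net, take the candidate $\{s\circ\tilde\varphi+s'\circ\tilde\varphi'\}$, where $s,s'$ range over piecewise polynomials on cubes of side $h$. Up to powers of $\log n$,
$$\alpha_n\lesssim h^\tau+\eta^{\tau\wedge1},\qquad\beta_n\lesssim h^\lambda+\eta^{\lambda\wedge1},\qquad k\lesssim h^{-d},\qquad H\lesssim\eta^{-\gamma}.$$

*Linear indices.* Linear maps of norm at most one have $\gamma=0$. Suppose that
$$\tau+\lambda>d/2.$$
We may assume $\tau,\lambda\le d$. With $\eta=1/n$ and $h=n^{-1/d}\exp(\sqrt{\log n})$, Assumption 3.3 holds for every $r>2$. The library has polynomial size, and with degree $d$ it does not depend on $\tau$ or $\lambda$. The indices need not be identified. Below this threshold, an expected conditional covariance cannot be estimated at rate $n^{-1/2}$ even when the indices are known (Robins et al., 2009).

*Nonparametric indices.* Let $r=\infty$ and $\tau=\lambda\ge1$. Take $\eta=h^\tau=n^{-c}$, with $c$ slightly above $1/4$. Then Assumption 3.3 holds when
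$$\gamma<2\quad\text{and}\quad d/\tau+\gamma<4.$$
The requirement $(k+H)^2=o(n)$ would give the smaller region $\gamma<2$, $d/\tau<2$.

## 7 Conclusion

The expansion behind projected significance tests survives the selection of a model that is far too large to be estimated at rate $n^{-1/4}$. For bounded errors and $\alpha_n\le\beta_n\to0$, the exact requirements are $\sqrt n\,\alpha_n\beta_n\to0$ and $H(k+H)=o(n)$.

This sharpness refers to the least favorable library of a given size. We do not claim that (b) is optimal for finite $r$, or that $\alpha_n^2H\to0$ is needed when $\alpha_n>\beta_n$. The scalar bound of Gu (2026) has no condition of the latter kind. The numerical performance of the test remains to be studied.

## Appendix A. Some definitions

Functions are identified with their vectors of sample values, and vectors are multiplied coordinatewise. We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean inner product and norm. Let $\|y\|_{n,r}=(n^{-1}\sum_i|y_i|^r)^{1/r}$ and $\|y\|_n=\|y\|_{n,2}$. Put $a=\sqrt n\,\alpha_n$ and $b=\sqrt n\,\beta_n$.

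Given $X_1,\dots,X_n$, fix $S_*,f,f'$ from Assumption 3.2 for each $A$. Suppressing $A$, write
$$\xi=\xi_A,\qquad u=1_{A_X}(m-f),\qquad u'=g_A-1_{A_X}f'.$$
Then $|u|\le a$, $|u'|\le b$ and $D=1_{A_X}f'+u'+\xi$.

Let $P_F$ be the orthogonal projection onto $F_A$, let $P_F^\perp=I-P_F$, and let $P_*=P_{S_0+S_*}$. For $j\ge1$, let $\mathcal F_j$ consist of the spaces
$$S_0+S_*+S_1+\dots+S_{2j},\qquad S_1,\dots,S_{2j}\in\mathcal S,$$
with repetitions allowed. This family has at most $M^{2j}$ members and depends only on $A$ and the $X_i$.

We use three published results.

**(T)** (Talagrand, 1995, Section 4.1.) Let $\eta$ have independent coordinates, each confined to an interval of length one. If $\psi$ is convex and 1-Lipschitz, and $\mathbb P(\psi(\eta)\le c)\ge1/2$, then $\mathbb P(\psi(\eta)>c+t)\le2\exp(-t^2/4)$.

**(H)** (Hoeffding's lemma and the resulting maximal inequality.) Let $y_1,\dots,y_K$ be fixed vectors. If each random vector $\eta_j$ has independent centered coordinates in $[-1,1]$, then
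$$\mathbb E\max_j|\langle\eta_j,y_j\rangle|\le\sqrt{2\log(2K)}\max_j|y_j|.$$

**(D)** (van der Vaart and Wellner, 1996, Theorems 2.5.2, 2.9.2 and 2.9.6.) A pointwise measurable class with a square-integrable envelope and polynomial uniform covering numbers is Donsker. If its members are centered, its multiplier process with the $V_i$ of Section 4 has the same limit as its empirical process, both unconditionally and conditionally in probability.

## Appendix B. Proofs of theorems

**Proof of Theorem 3.1.** Apply Lemma C.1 with $\nu=\log(8/\delta)$. The conclusions of Lemma C.2 then hold for all $A$ with probability at least $1-\delta/4$.

For $F=G+S_*+S'$ with $S'\in\mathcal S$, we have
$$T(F)-\langle\epsilon,\xi\rangle=\langle m,v(F)\rangle+\langle e,v(F)-v(G)\rangle+\langle e,v(G)-\xi\rangle+\langle\Psi,v(F)-\xi\rangle.$$
We bound the four terms uniformly in $A$ and $S'$.

By (C.7), the first is at most $Ca(b+\sqrt H)$ in absolute value.

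The vectors $v(G+S+S')-v(G)$ depend only on the $W_i$ and are bounded by $2B$. As $A,S,S'$ vary, there are at most $NM^2\le\exp(2H)$ of them. By (C.5) and Lemma C.3, outside an event of probability $\delta/4$ the second term is at most
$$C\sigma B^{2/r}\sqrt{nH}\,\{(k+H)/n\}^{\kappa/2}.$$

The $N$ vectors $v(G)-\xi$ also depend only on the $W_i$ and are bounded by $2B$. By (C.6) and Lemma C.3, outside an event of probability $\delta/4$ the third term is at most
$$C\sigma B^{2/r}\sqrt{n\log(2N)}\,\theta_n^\kappa.$$

By (C.6), Cauchy–Schwarz and Markov's inequality, outside an event of probability $\delta/4$ the fourth term is at most $Cn\|\Psi\|_2\theta_n$.

Let $\Delta$ be the sum of these four bounds, so that
$$|T(G+S_*+S')-\langle\epsilon,\xi\rangle|\le\Delta\qquad\text{for all }S'\in\mathcal S.\tag{B.1}$$
This includes $S'=S_*$. The criterion in (2.2) is therefore at most $2\Delta$ at $S_*$, and hence at $\hat S$. In particular,
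$$|T(G+\hat S+S_*)-T(G+\hat S)|\le2\Delta.$$
Combining this with (B.1) at $S'=\hat S$ gives $|T(G+\hat S)-\langle\epsilon,\xi\rangle|\le3\Delta$. Divide by $\sqrt n$. ∎

**Proof of Theorem 3.2.** Under $H_0$ we have $\Psi=0$ and $\epsilon=e$. By Assumption 3.3, the bound in Theorem 3.1 is $o_p(1)$. Thus, uniformly in $w$,
$$\sqrt n\hat R_n(w)=n^{-1/2}\sum_ie_i\xi_{A_w}(W_i)+o_p(1).$$
The functions $e\xi_A$ are centered. By Lemma C.4 they form a Donsker class, and $\sup_w\|e\xi_{A_w}-e\xi_w\|_2\to0$ in probability. Asymptotic equicontinuity lets us replace $\xi_{A_w}$ by $\xi_w$. This proves (3.1) and the weak convergence. ∎

**Proof of Corollary 3.1.** The claim for $KS_n$ follows from the continuous mapping theorem.

For $CvM_n$, fix $\eta>0$. Partition $\mathbb R^{q+p}$ into finitely many Borel sets of small diameter in the semimetric $\|1_w-1_{w'}\|_2$. By (3.1) and asymptotic equicontinuity, we can do this so that $n\hat R_n^2$ oscillates by at most $\eta$ on every set, with probability at least $1-\eta$ for large $n$. The empirical frequencies of these sets converge, and $\sup_wn\hat R_n^2=O_p(1)$. Since $\eta$ is arbitrary,
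$$n\,CvM_n=\int n\hat R_n^2\,dF_W+o_p(1).$$
The continuous mapping theorem now applies. ∎

**Proof of Theorem 3.3.** Under $H_{1n}$, the additional term in Theorem 3.1 is $\|\Psi_0\|_2\theta_n=o_p(1)$. Hence, uniformly in $w$,
$$\sqrt n\hat R_n(w)=n^{-1/2}\sum_ie_i\xi_{A_w}(W_i)+n^{-1}\sum_i\Psi_0(W_i)\xi_{A_w}(W_i)+o_p(1).$$
The first sum converges to $R_\infty$ as before. By Lemma C.4, the second converges uniformly to $\mathbb E[\Psi_0\xi_w]=\mu(w)$.

Under a fixed alternative, divide the bound of Theorem 3.1 by $\sqrt n$ and apply Lemma C.4 with $U=\epsilon$. Finally, a finite signed measure that vanishes on all orthants is zero, which gives the last assertion. ∎

**Proof of Theorem 3.4.** We use a chi-square bound for mixtures over orthogonal sign functions; Hu and Simchi-Levi (2026) use related mixtures.

Let $c(x)=\lceil kx\rceil$, and let $\psi_j(x)$ be the $j$th Rademacher function of the fractional part of $kx$. For uniform $X$, the $\psi_j(X)$ are independent fair signs, independent of $c(X)$. Take
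$$S_j=\{\psi_j(\cdot)\,\vartheta_{c(\cdot)}:\vartheta\in\mathbb R^k\},\qquad j=1,\dots,M.$$
Densities below are with respect to $Q_0$. The density of $Q_\rho$ is $1+\rho yz$.

*Case 1: $6n\rho\le\sqrt{(k+\log M)\log M}$.* For $j\le M$ and $\vartheta\in\{-1,1\}^k$, define $P_{j,\vartheta}$ as follows. The covariate $X$ is uniform. Given $X$, the variables $Y$ and $Z$ are independent signs with common mean $\sqrt\rho\,\psi_j(X)\vartheta_{c(X)}$. This law is in $\mathcal P_n$, with both approximation errors zero. Its density is
$$1+\rho yz+\sqrt\rho\,\psi_j(x)\vartheta_{c(x)}(y+z).$$
Let $L_{j,\vartheta}=dP_{j,\vartheta}/dQ_\rho$. Since $\frac14\sum_{y,z}(y+z)^2/(1+\rho yz)=2/(1+\rho)$,
$$\mathbb E_{Q_\rho}[L_{j,\vartheta}L_{j',\vartheta'}]=1+1(j=j')\,\frac{2\rho}{1+\rho}\,\frac{\langle\vartheta,\vartheta'\rangle}k.$$
The uniform mixture $\bar P$ of the laws $P_{j,\vartheta}^n$ therefore satisfies
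$$\chi^2(\bar P,Q_\rho^n)\le\frac1M\cosh^k\Big(\frac{2n\rho}k\Big)\le\frac1M\exp\Big(\min\Big\{2n\rho,\frac{2n^2\rho^2}k\Big\}\Big).$$
If $k\le\log M$, the first entry of the minimum is at most $(\sqrt2/3)\log M$. Otherwise the second is at most $(\log M)/9$. So $\chi^2\le M^{-1/2}$, and the total variation distance is at most $M^{-1/4}$.

*Case 2: $\rho\le\alpha_n\beta_n$.* This is the known product obstruction (see Balakrishnan, Kennedy and Wasserman, 2023). Under $P_j$, let $Y$ and $Z$ be conditionally independent signs with means $(\rho/\beta_n)\psi_j(X)$ and $\beta_n\psi_j(X)$. Approximation by constants shows that $P_j\in\mathcal P_n$ for every $j\ge1$. The density is
$$1+\rho yz+\psi_j(x)(\rho y/\beta_n+\beta_nz).$$
The likelihood ratios with respect to $Q_\rho$ have inner product one for $j\ne j'$, and at most two for $j=j'$. Mixing over $j\le M'$ gives $\chi^2\le2^n/M'$. Take $M'$ large. ∎

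**Proof of Corollary 3.2.** Statement 2 implies statement 1 by Theorem 3.1 with $N=1$, $r=\infty$ and $\sigma\le2$, because the constant there does not depend on the law.

Suppose that statement 2 fails. Along a subsequence, Theorem 3.4 applies with $\rho=c/\sqrt n$ for some $c>0$. Take its libraries and $A=(0,1]\times(-2,0]$. Suppose that $T_n$ has the uniform expansion.

Under the components of the mixture, $\epsilon\xi_A$ is bounded and centered, and its variance tends to $1/4$ uniformly. Thus $\sqrt nT_n\to_d\mathcal N(0,1/4)$ under the mixture, and hence under $Q_\rho^n$.

On the other hand, $Q_0\in\mathcal P_n$, so under $Q_0^n$
$$\sqrt nT_n=-\tfrac12n^{-1/2}\sum_iY_iZ_i+o_p(1).$$
The likelihood ratio $dQ_\rho^n/dQ_0^n$ has second moment $(1+\rho^2)^n\le\exp(c^2)$. The same expansion therefore holds under $Q_\rho^n$. It gives the limit $\mathcal N(-c/2,1/4)$, a contradiction. ∎

**Proof of Theorem 4.1.** Since $\bar v_A$ vanishes when $X_i\notin A_X$,
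$$\hat\epsilon_A\bar v_A-e\xi_A=(\hat\epsilon_A-1_{A_X}e)\bar v_A+e(\bar v_A-\xi_A).$$
Truncation to $[-1,1]$ does not increase the distance to $\xi_A$. Under $H_0$ or $H_{1n}$, Lemma C.5, (C.6) and (C.10) therefore give
$$\max_A\|\hat\epsilon_A\bar v_A-e\xi_A\|_n=O_p(\alpha_n+\theta_n^\kappa).$$
Apply (H) conditionally on the data. By Assumption 3.3(c) and $\log(2N)\le H$,
$$\max_A\Big|\sqrt n\hat R_n^*(A)-n^{-1/2}\sum_iV_ie_i\xi_A(W_i)\Big|=o_p(1).$$
By (D) and Lemma C.4, the multiplier process is asymptotically equicontinuous. Replacing $\xi_{A_w}$ by $\xi_w$ thus costs another $o_p(1)$. By Markov's inequality, both remainders are also negligible conditionally on the data, in probability. The conditional statement in (D) gives the limit, and the argument for Corollary 3.1 handles the two statistics.

Under a fixed alternative, least squares gives $\max_A\|\hat\epsilon_A\|_n\le\alpha_n+\|\epsilon\|_n=O_p(1)$. By (H), $\max_A|\hat R_n^*(A)|=O_p(\sqrt{H/n})=o_p(1)$. ∎

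**Proof of Theorem 5.1.** The objects $S_*,f,f',e,\Psi$ now depend on the pair $(I,A)$, and the entries of $e$ and $\Psi$ are bounded by one. The union bounds in Lemmas C.1 and C.5 run over the $N$ pairs, and Lemma C.2 is deterministic. In place of Lemma C.3, apply (H) conditionally on the $W_i$; it allows the error vector to vary with the pair. Theorem 3.1 therefore holds uniformly over pairs, with $r=\infty$ and $\sigma=1$. The factor $\|\Psi\|_2$ is replaced by zero under $H_0^{CI}$, and by one otherwise.

By the argument of Lemma C.4, the functions $1_I(Y)-\mathbb P(Y\in I|X)$, indexed by all intervals, form a bounded class with polynomial uniform covering numbers. So do their products with the $\xi_A$. The same argument shows that rounding $y$ and $w$ has a uniformly vanishing effect in $L_2$. The proofs of Theorems 3.2, 3.3 and 4.1 now apply to this product class.

Finally, $\mathbb E[\epsilon(y)\xi_w]=0$ for all $(y,w)$ exactly when $\mathbb P(Y\le y|W)=\mathbb P(Y\le y|X)$ almost surely for every $y$. This is $H_0^{CI}$. ∎

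## Appendix C. Lemmas and proofs

**Lemma C.1.** *Let $\nu\ge1$ and $t_j^2=8jH+4\nu$. Given the $X_i$, with probability at least $1-2\exp(-\nu)$ the following hold for all $A\in\mathcal A$, $j\ge1$ and $F\in\mathcal F_j$:*
$$|(P_F-P_*)\xi|\le\sqrt{jk}+t_j,\tag{C.1}$$
$$|P_F\xi|\le\sqrt{k_0+k+jk}+t_j,\tag{C.2}$$
$$\operatorname{dist}(P_F^\perp\xi,\mathcal C(F))\le t_j,\tag{C.3}$$
$$|\langle u,P_F^\perp\xi\rangle|\le|u|(1+t_j).\tag{C.4}$$

**Proof.** Given the $X_i$, the coordinates of $\xi$ are independent and centered. Each lies in an interval of length one, so it has variance at most $1/4$. Each left side is a convex 1-Lipschitz function of $\xi$, after dividing (C.4) by $|u|$. The case $u=0$ is trivial.

The projections in (C.1) and (C.2) have ranks at most $2jk$ and $k_0+k+2jk$. By Markov's inequality, each of (C.1), (C.2) and (C.4) holds without $t_j$ with probability at least $1/2$.

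The rows of $P_F^\perp$ have norm at most one. Hoeffding's inequality gives
$$\mathbb P(\|P_F^\perp\xi\|_\infty>B)\le2n\exp(-2B^2)\le1/2.$$
The distance in (C.3) is thus zero with probability at least $1/2$.

Apply (T) and a union bound. Since $NM^{2j}\le\exp\{2j(H-1)\}$, the total failure probability is at most
$$8\sum_{j\ge1}NM^{2j}\exp(-2jH-\nu)\le8\exp(-\nu)\sum_{j\ge1}\exp(-2j)\le2\exp(-\nu).\qquad∎$$

**Lemma C.2.** *On the event of Lemma C.1, for all $A\in\mathcal A$ and $S,S'\in\mathcal S$,*
$$|v(G+S+S')-v(G)|^2\le80(k+H),\tag{C.5}$$
$$|v(G)-\xi|+|v(G+S+S')-\xi|\le C\sqrt n\,\theta_n,\tag{C.6}$$
$$|\langle m,v(G+S_*+S')\rangle|\le Ca(b+\sqrt H).\tag{C.7}$$
*The constant $C$ depends only on $\nu$.*

**Proof.** If $F\supset F'$, then $\mathcal C(F)\subset\mathcal C(F')$. The variational inequality for projection onto the convex set $\mathcal C(F')$ gives
$$|v(F)-v(F')|^2\le\Phi(F)-\Phi(F').$$
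So $\Phi$ is monotone, and (C.5) follows from (2.1) and the maximality of $G_{J+1}$.

Let $F\in\mathcal F_j$. Because $\mathcal C(F)\subset F_A^\perp$, the vector $v(F)$ is also the projection of $P_F^\perp D$ onto $\mathcal C(F)$, and
$$\Phi(F)=|P_FD|^2+|P_F^\perp D-v(F)|^2.$$
Since $P_F^\perp D=P_F^\perp u'+P_F^\perp\xi$, inequality (C.3) yields
$$|P_F^\perp D-v(F)|\le b+t_j,\qquad|v(F)-P_F^\perp\xi|\le2b+t_j.\tag{C.8}$$

Next we bound the number of rounds. The first round may choose $S=S'=S_*$, so
$$\Phi(G_1)\ge\Phi(S_0+S_*)\ge|P_*D|^2.$$
Take $F=G+S_*$, which lies in $\mathcal F_J$, and note that $(P_F-P_*)D=(P_F-P_*)(u'+\xi)$. By the definition of $J$, monotonicity, (C.1) and (C.8),
$$\begin{aligned}80(J-1)(k+H)&\le\Phi(F)-\Phi(G_1)\\&\le|(P_F-P_*)D|^2+(b+t_J)^2\\&\le(b+\sqrt{Jk}+t_J)^2+(b+t_J)^2\\&\le5b^2+40J(k+H)+20\nu.\end{aligned}$$
Hence $J\le2+(b^2+\nu)/(k+H)$. As $H\ge1$, this gives
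$$Jk\le2k+b^2+\nu,\qquad t_J\le t_{J+1}\le C(b+\sqrt H).\tag{C.9}$$

For the same $F$, (C.2), (C.8) and (C.9) show that
$$|v(F)-\xi|\le2b+t_J+|P_F\xi|\le C\big(b+\sqrt{k_0+k+H}\big).$$
Together with (C.5), this proves (C.6).

Finally, let $F=G+S_*+S'$, which lies in $\mathcal F_{J+1}$. Coordinates with $X_i\notin A_X$ have $D_i=0$ and do not enter the orthogonality constraints, so $v(F)$ vanishes there. Also $v(F)$ is orthogonal to $1_{A_X}f$. Therefore $\langle m,v(F)\rangle=\langle u,v(F)\rangle$. By (C.4) and (C.8),
$$|\langle u,v(F)\rangle|\le a(1+t_{J+1})+a(2b+t_{J+1}).$$
Now (C.7) follows from (C.9). ∎

**Lemma C.3.** *Let Assumption 3.1 hold. Let $y_1,\dots,y_K\in[-2B,2B]^n$ be functions of $W_1,\dots,W_n$, and put $s=\max_j\|y_j\|_n$. With probability at least $1-\delta$,*
$$\max_j|\langle e,y_j\rangle|\le C\delta^{-1}\sigma B^{2/r}\sqrt{n\log(2K)}\,s^\kappa,$$
*where $C$ is an absolute constant.*

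**Proof.** Hölder's inequality gives, for every vector $y$,
$$\|ey\|_n\le\|e\|_{n,r}\,\|y\|_\infty^{2/r}\,\|y\|_n^\kappa.\tag{C.10}$$
Given the $W_i$, the $e_i$ are independent and centered. Symmetrize them with independent signs and apply (H) to the signs. This yields
$$\mathbb E\big[\max_j|\langle e,y_j\rangle|\,\big|\,W_1,\dots,W_n\big]\le2\sqrt{2n\log(2K)}\,(2B)^{2/r}s^\kappa\,\mathbb E\big[\|e\|_{n,r}\,\big|\,W_1,\dots,W_n\big].$$
The last factor has mean at most $\sigma$. On $\{s>0\}$, divide by $s^\kappa$ and use Markov's inequality. On $\{s=0\}$ there is nothing to prove. ∎

**Lemma C.4.** *Let $U$ be a fixed square-integrable function of an observation. The class $\{U\xi_A\}$, indexed by all boxes, is Donsker and Glivenko–Cantelli. If $\ell_n\to\infty$, then $\sup_w\|U\xi_{A_w}-U\xi_w\|_2\to0$ in probability, where the norm treats $A_w$ as fixed.*

**Proof.** Boxes form a VC class, so their indicators have polynomial covering numbers uniformly over probability measures. For any law $Q$ of $X$, Jensen's inequality gives
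$$\|g_A-g_{A'}\|_{L_2(Q)}\le\|1_A-1_{A'}\|_{L_2(Q\otimes P_{Z|X})}.$$
Hence $\{g_A\}$ and $\{\xi_A\}$ have polynomial uniform covering numbers. So does $\{U\xi_A\}$, relative to the envelope $|U|$. Boxes with rational endpoints give pointwise measurability. The Donsker property follows from (D), and it implies the Glivenko–Cantelli property.

For fixed $w$, the box $\prod_j(-\ell,\lceil\ell w_j\rceil/\ell]$ eventually belongs to $\mathcal A$, and its indicator converges pointwise to $1_w$. The orthants are totally bounded in $L_1$, so
$$\sup_w\min_{A\in\mathcal A}\|1_A-1_w\|_1\to0.$$
Symmetric differences of boxes also form a VC class, so empirical and population $L_1$ distances between boxes differ by $o_p(1)$ uniformly. Therefore $\sup_w\|1_{A_w}-1_w\|_1=o_p(1)$.

Finally, for every $c>0$,
$$\|U\xi_A-U\xi_w\|_2^2\le c^2\|1_A-1_w\|_1+4\,\mathbb E[U^21(|U|>c)].$$
Take $A=A_w$, let $n\to\infty$, and then let $c\to\infty$. ∎

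**Lemma C.5.** *Let Assumptions 3.1–3.2 hold, and put $s^2=(k_0+k+H)/n$. Then*
$$\max_A\|\hat\epsilon_A-1_{A_X}e\|_n=O_p(\alpha_n+\|\Psi\|_2+\sigma s^\kappa).$$

**Proof.** Let $\hat f\in(S_0+\tilde S)_A$ be the best least squares fit. Put $f_A=1_{A_X}f$ and $F=S_0+S_*+\tilde S$. The inequality $|1_{A_X}Y-\hat f|\le|1_{A_X}Y-f_A|$ implies
$$|\hat f-f_A|^2\le2\langle u+1_{A_X}(\Psi+e),\hat f-f_A\rangle.$$
Since $\hat f-f_A\in F_A$, we obtain $|\hat f-f_A|\le2(a+|\Psi|+|P_Fe|)$. Hence
$$|\hat\epsilon_A-1_{A_X}e|\le3a+3|\Psi|+2|P_Fe|.$$

As $A$ and $\tilde S$ vary, there are at most $\exp(H)$ projections $P_F$. Each depends only on the $X_i$ and has rank at most $k_0+2k$. Put $c=\sigma s^{-2/r}$ and
$$e_i'=e_i1(|e_i|\le c)-\mathbb E[e_i1(|e_i|\le c)|W_i].$$
Apply (T) conditionally on the $W_i$, as for (C.2), and take a union bound. This gives
$$\max|P_Fe'|=O_p\big(c\sqrt{k_0+k+H}\big)=O_p(\sqrt n\,\sigma s^\kappa).$$
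If $r=\infty$, then $e'=e$. Otherwise $\mathbb E(e_i-e_i')^2\le\sigma^rc^{2-r}=\sigma^2s^{2\kappa}$, so $|e-e'|=O_p(\sqrt n\,\sigma s^\kappa)$. The claim follows because $|P_Fe|\le|P_Fe'|+|e-e'|$. ∎
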